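\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A short proof of optimality in two differential games\\ between a faster pursuer in space and an evader in a plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit two games solved by Li, Wang and Xie, in which a faster pursuer in 3D space seeks point capture of an evader confined to a plane. The cost is either the capture time or, on the pursuer's winning set, the final distance from the evader to a static target. We derive both optimality theorems from one identity, obtained by differentiating the equation of the Apollonius circle at a fixed point. The identity displays the Hamilton-Jacobi-Isaacs equation together with its saddle point, and no gradient has to be computed. The original feedback strategies, with the original convention that a pursuer directly overhead follows the evader, are proved optimal against every measurable control of the opponent. In the game with a target we also bound the capture time.
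\end{abstract}

\section{INTRODUCTION}

Pursuit-evasion (PE) games describe a chase between players with opposite goals, such as a bird of prey and an animal on the ground. Their theory goes back to Isaacs \cite{Isaacs}. Li, Wang and Xie \cite{LWX} solved two such games for a faster pursuer in 3D space and an evader in a plane: the PE game of capture time, and the target-attacker-defender (TAD) game with a static target. In each game, their theorem says that both players should head for one particular point of the current Apollonius circle. The same circle has since appeared in a three-player game \cite{Zhao}.

Several geometric arguments are available for related games. Petrosyan's parallel pursuit keeps the evader in its initial Apollonius disc, but uses the evader's velocity throughout (see \cite{AS}). Dorothy et al.\ \cite{Dorothy} use positions only, and keep the evader in an arbitrarily small neighborhood of that disc. Neither strategy is the one in \cite{LWX}. Ivanov and Koshkin \cite{IK} justify a discrete-time version of Isaacs' aiming rule by the triangle inequality and convex separation. Their argument needs a positive capture radius.

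The other approach is to verify the Hamilton-Jacobi-Isaacs (HJI) equation. In \cite{LWX} this is done separately for each game, by computing five partial derivatives and substituting formulas for the heading angles. For target defense with both players in the same space, Lee and Bakolas \cite{LB} have a shorter calculation in vector form. They differentiate the center and the radius, and rewrite the controls using the collinearity of the center with the two players. That collinearity fails in general when the pursuer is off the evader's plane. Fu and Liu \cite{FL} treat several defenders by viscosity solutions. Closest to our method is the work of Yan et al.\ \cite{Yan}, who study the interception point through the optimality conditions of a convex program. The idea of differentiating the equal-time constraint instead of the optimal value is found there, and is the principle behind the envelope theorem.

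In this paper, we prove both theorems of \cite{LWX} from one lemma. We write the equation of the circle once in terms of the players and once in terms of its center and radius, and differentiate at a fixed point. This shows that the circle moves outward at that point at a rate proportional to the difference of the players' normalized speeds of approach. Each value function measures the distance to a point of the circle along a normal, so each HJI equation follows by one substitution. We need no costates, multipliers, heading angles or partial derivatives, and we never differentiate the aim point.

The values and strategies are those of \cite{LWX}; our contribution is the proof. It also settles two points that the verification in \cite{LWX} leaves implicit: the inequalities when one player deviates, and the termination of the TAD game in that case.

Section \ref{sec_formu} states the games and proves the lemma. Sections \ref{sec_PE} and \ref{sec_TAD} treat the PE game and the TAD game. Section \ref{sec_ex} gives an example, and Section \ref{sec_conc} concludes.

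\section{Game of players with different dimensions}\label{sec_formu}

\subsection{Problem Formulation}

The pursuer is a point $P\in\mathbb{R}^3$, and the evader is a point $E$ of the plane $\Pi=\{z=0\}$. The state is $\bm{x}=(P,E)$, with initial value $\bm{x}_0$. The controls are the velocities $\dot P$ and $\dot E$, and capture means $P=E$. We write $\bar P$ for the orthogonal projection of $P$ on $\Pi$, $z_P$ for its height, and $d=\|E-\bar P\|$.

\begin{assumption}
The controls are measurable, with $\|\dot P\|\le u$ and $\|\dot E\|\le v$, where $v>0$ and $\delta=u/v>1$.
\end{assumption}

This assumption is in force throughout.

\begin{problem}[PE game]
The cost $J$ is the capture time, or $+\infty$ if there is no capture. $P$ minimizes $J$ and $E$ maximizes it.
\end{problem}

\begin{problem}[TAD game]
A target lies at the origin $O\in\Pi$. Play stops at the first time $t_f$ when $P=E$ or $E=O$. The cost is $J=\|E(t_f)\|$, which $P$ maximizes and $E$ minimizes.
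\end{problem}

\subsection{Apollonius circle}

Let $k=\delta^2-1$. Completing the square gives, for all $X\in\Pi$,
\begin{equation}\label{eq_circle}
\delta^2\|X-E\|^2-\|X-P\|^2=k\big(\|X-c\|^2-r^2\big),
\end{equation}
where
\begin{equation}\label{eq_cr}
c=E+\frac{E-\bar P}{k},\qquad r=\frac{\sqrt{\delta^2d^2+kz_P^2}}{k}.
\end{equation}
The \emph{Apollonius circle} is the circle in $\Pi$ with center $c$ and radius $r$. On it, $\|X-P\|=\delta\|X-E\|$. By \eqref{eq_cr}, $r=0$ only at capture, and
\begin{equation}\label{eq_inside}
\|c-E\|=d/k\le r/\delta .
\end{equation}
So before capture neither player lies on the circle.

For a point $X$ of the circle, let $p$ and $e$ be the unit vectors pointing from $P$ and from $E$ to $X$, and put
\begin{equation}\label{eq_ab}
\alpha=\frac{p\cdot\dot P}{\delta},\qquad \beta=e\cdot\dot E,\qquad
\kappa=\frac{\delta^2\|X-E\|}{kr}.
\end{equation}
We say that $P$ \emph{aims at} $X$ if $\dot P=up$, and that $E$ aims at $X$ if $\dot E=ve$. By the Cauchy--Schwarz inequality,
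\begin{equation}\label{eq_cs}
\alpha\le v,\qquad \beta\le v,
\end{equation}
with equality exactly when the corresponding player aims at $X$.

\begin{lemma}\label{lem}
Let $P\ne E$ and $X=c+rn$, where $n$ is a unit vector in $\Pi$. Then, for all controls,
\begin{equation}\label{eq_key}
n\cdot\dot c+\dot r=\kappa(\beta-\alpha).
\end{equation}
\end{lemma}

\begin{proof}
Differentiate \eqref{eq_circle} in time with $X$ held fixed:
\[
kr\,(n\cdot\dot c+\dot r)=\delta^2(X-E)\cdot\dot E-(X-P)\cdot\dot P .
\]
Since $\|X-P\|=\delta\|X-E\|$, the right side equals $\delta^2\|X-E\|(\beta-\alpha)$.
\end{proof}

\subsection{Differential game}

A strategy \emph{guarantees} $V(\bm{x}_0)$ if, against every control of the opponent, the cost is at least as good for its user as $V(\bm{x}_0)$. If each player has such a strategy, then $V$ is the \emph{value} and the two strategies are \emph{optimal}. In particular they form a Nash equilibrium. With $\dot V$ denoting the derivative of $V$ along the dynamics, the HJI equations of the PE and TAD games are, respectively,
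\[
\min_{\dot P}\max_{\dot E}\,(\dot V+1)=0,\qquad
\max_{\dot P}\min_{\dot E}\,\dot V=0 .
\]

Each feedback below is bounded and smooth on an open set of states. Hence, against any control of the opponent, it determines a unique absolutely continuous trajectory, which continues forever or until it reaches the boundary of that set. Along trajectories, derivatives are understood almost everywhere.

\section{PE game}\label{sec_PE}

On the set $\mathcal{R}_0=\{d>0\}$, the point of the circle farthest from $E$ is
\[
q^*=c+rn,\qquad n=(E-\bar P)/d .
\]
The evader's travel time to it is
\begin{equation}\label{eq_tE}
t_E(\bm{x})=\frac{\|c-E\|+r}{v}=\frac{d+\sqrt{\delta^2d^2+kz_P^2}}{kv}.
\end{equation}

When $d=0$, all points of the circle are equally far from $E$, and \eqref{eq_tE} reads $t_E=|z_P|/\sqrt{u^2-v^2}$. From such a state on, we use the \emph{overhead rule} of \cite{LWX}, made precise as follows.
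\begin{itemize}
\item $P$ matches the horizontal velocity of $E$ and approaches $\Pi$ at rate $\sqrt{u^2-v^2}$. Capture then takes exactly $t_E$.
\item $E$ runs at full speed in any fixed direction. Capture after a time $s$ then requires $v^2s^2+z_P^2\le u^2s^2$, that is, $s\ge t_E$.
\end{itemize}

\begin{theorem}[PE game]\label{th_PE}
The value of the PE game is $t_E$. It is optimal for each player to aim at the current point $q^*$ while $d>0$, and to use the overhead rule once $d=0$. On $\mathcal{R}_0$, the function $t_E$ is smooth and solves the HJI equation, and aiming at $q^*$ is the unique saddle point in that equation.
\end{theorem}

\begin{proof}
Smoothness on $\mathcal{R}_0$ is clear from \eqref{eq_tE}. Take $X=q^*$. Both $c-E$ and $q^*-E$ point along $n$, so $e=n$ and the derivative of $\|c-E\|$ is $n\cdot\dot c-\beta$. Lemma \ref{lem} gives $v\,\dot t_E=\kappa(\beta-\alpha)-\beta$, that is,
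\begin{equation}\label{eq_PE}
v\,(\dot t_E+1)=\kappa(v-\alpha)-(\kappa-1)(v-\beta).
\end{equation}
Here $\kappa>1$, because $\|q^*-E\|\ge r$ and $\delta^2>k$. By \eqref{eq_cs}, this proves the HJI equation and identifies its unique saddle point.

Let $t_1$ be the first time when $d=0$; capture cannot occur earlier. If $P$ aims at $q^*$, then $t+t_E$ is nonincreasing up to $t_1$ by \eqref{eq_PE}. So $t_1$ is finite, and the overhead rule gives
\[
J=t_1+t_E(\bm{x}(t_1))\le t_E(\bm{x}_0).
\]
If $E$ aims at $q^*$, then $t+t_E$ is nondecreasing up to $t_1$. So either $J=t_1=\infty$, or $J\ge t_1+t_E(\bm{x}(t_1))\ge t_E(\bm{x}_0)$.
\end{proof}

\begin{remark}
The pursuer's overhead rule refers to $\dot E$, but it is just the sliding motion \cite{Filippov} of the positional feedback $\dot P=(q^*-P)/t_E$. Indeed, at $d=0$ the convex hull of the aiming velocities consists of the vectors with vertical part $-z_P/t_E$ and horizontal part of length at most $v$. For $d>0$ the horizontal part of the feedback is $(v+d/t_E)n$, so $\dot d<0$. Thus $d$ stays zero once it vanishes, which forces the overhead rule.
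\end{remark}

\section{TAD game}\label{sec_TAD}

\subsection{Game of kind}

Taking $X=O$ in \eqref{eq_circle} gives two descriptions of the same set,
\[
W_P=\{\delta\|E\|>\|P\|\}=\{\|c\|>r\}.
\]
Outside $W_P$, let $E$ run straight to $O$ at full speed. Then $\delta\|E\|$ decreases at rate $u$, and $\|P\|$ decreases no faster. So $\|P\|\ge\delta\|E\|$ persists, the players can meet only at $O$, and $J=0$. Theorem \ref{th_TAD} shows that from $W_P$ the pursuer forces capture away from $O$.

\subsection{Game of degree}

In $W_P$, the point of the circle nearest to $O$ is
\[
g^*=c+rn,\qquad n=-c/\|c\|,
\]
and its distance from $O$ is
\begin{equation}\label{eq_Lf}
L_f(\bm{x})=\|g^*\|=\|c\|-r .
\end{equation}
Let $\Omega=W_P\cap\{P\ne E\}$. A trajectory can leave $\Omega$ only by capture or by reaching $L_f=0$.

\begin{theorem}[TAD game]\label{th_TAD}
On $W_P$, the value of the TAD game is $L_f$. It is optimal for each player to aim at the current point $g^*$, with $E$ running straight to $O$ if the state leaves $W_P$. On $\Omega$, the function $L_f$ is smooth and solves the HJI equation, and aiming at $g^*$ is the unique saddle point in that equation. From $\bm{x}_0\in W_P$, either strategy alone forces the game to end, and the pursuer's strategy forces capture with
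\begin{equation}\label{eq_time}
t_f\le\frac{2\delta(\delta+1)}{v(\delta-1)^2}\big(\|E(0)\|-L_f(\bm{x}_0)\big).
\end{equation}
\end{theorem}

\begin{proof}
On $\Omega$ we have $\|c\|>r>0$, so $L_f$ is smooth and $\dot L_f=-n\cdot\dot c-\dot r$. Lemma \ref{lem} with $X=g^*$ gives
\begin{equation}\label{eq_TAD}
\dot L_f=\kappa(\alpha-\beta).
\end{equation}
By \eqref{eq_cs}, this proves the HJI equation and identifies its unique saddle point.

At capture, $c=E$ and $r=0$, so $L_f=J$. Suppose for the moment that the trajectory leaves $\Omega$. If $P$ aims at $g^*$, then $L_f$ is nondecreasing, so the exit is a capture with $J\ge L_f(\bm{x}_0)$. If $E$ aims at $g^*$, then $L_f$ is nonincreasing. So either the exit is a capture with $J\le L_f(\bm{x}_0)$, or the state leaves $W_P$ and $J=0$.

It remains to show that the trajectory does leave $\Omega$. Put $D=\|E\|-L_f$ and $m=E/\|E\|$. From $m\cdot g^*\le L_f$ and \eqref{eq_inside},
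\begin{gather*}
m\cdot(E-g^*)\ge D\ge r-\|c-E\|\ge(1-1/\delta)\,r,\\
\|E-g^*\|\le(1+1/\delta)\,r .
\end{gather*}
Multiplying by $\delta^2/(kr)$ gives
\begin{equation}\label{eq_bounds}
-\kappa\,m\cdot e\ge\frac{\delta}{\delta+1},\qquad \kappa\le\frac{\delta}{\delta-1}.
\end{equation}
If $E$ aims at $g^*$, then $\|E\|$ decreases at rate $-v\,m\cdot e\ge v(\delta-1)/(\delta+1)$, which cannot last forever. If $P$ aims at $g^*$, then \eqref{eq_TAD} with $\alpha=v$ gives
\begin{align*}
\dot D&=(m+\kappa e)\cdot\dot E-\kappa v\le v\big(\|m+\kappa e\|-\kappa\big)\\
&\le v\,\frac{1+2\kappa\,m\cdot e}{2\kappa}\le-\frac{v(\delta-1)^2}{2\delta(\delta+1)} .
\end{align*}
The second inequality is $s-\kappa\le(s^2-\kappa^2)/(2\kappa)$ with $s=\|m+\kappa e\|$, and the third follows from \eqref{eq_bounds}. Since $D>0$ on $\Omega$, the trajectory leaves $\Omega$ within the time \eqref{eq_time}.
\end{proof}

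\begin{remark}
The controls (20), (44) and (49) of \cite{LWX} are the coordinate forms of aiming at $q^*$ and $g^*$, and our \eqref{eq_tE} and \eqref{eq_Lf} are (19) and (41) there. Hence Theorems \ref{th_PE} and \ref{th_TAD} contain Theorems 1 and 2 of \cite{LWX}. The separate cost that \cite{LWX} mentions for the evader's winning set belongs to neither theorem and is not treated here.
\end{remark}

\section{A WORKED EXAMPLE}\label{sec_ex}

Identities \eqref{eq_PE} and \eqref{eq_TAD} also give the exact rate at which a player loses by deviating. Take $u=2$, $v=1$, $P=(-4,6,6)$ and $E=(-1,6,0)$, so that $c=(0,6,0)$ and $r=4$.

In the PE game, $q^*=(4,6,0)$, $t_E=5$ and $\kappa=5/3$. Optimal play gives $\dot t_E=-1$. If $P$ switches to pure pursuit, heading straight for $E$, then $\alpha=2/\sqrt5$ and $\dot t_E=(2-2\sqrt5)/3\approx-0.82$ at this state. Capture is therefore delayed.

In the TAD game, $g^*=(0,2,0)$, $L_f=2$ and $\kappa=\sqrt{17}/3$. Optimal play gives $\dot L_f=0$. If $P$ alone switches to pure pursuit, then $\dot L_f=(8/\sqrt5-\sqrt{17})/3\approx-0.18$. If $E$ alone switches to heading straight for the target, then $\dot L_f=(\sqrt{17}-25/\sqrt{37})/3\approx0.004$. Each deviation harms the player who makes it.

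\section{CONCLUSIONS}\label{sec_conc}

For a faster pursuer in space and an evader in a plane, one derivative of the equation of the Apollonius circle gives the normal velocity of that circle. Evaluated at the point farthest from the evader, it verifies the solution of the PE game, with the overhead states handled directly. Evaluated at the point nearest to the target, it verifies the solution of the TAD game on the pursuer's winning set, where one further estimate bounds the capture time.

\begin{thebibliography}{10}

\bibitem{Isaacs}
R.~Isaacs, \emph{Differential Games}. New York: Wiley, 1965.

\bibitem{LWX}
S.~Li, C.~Wang, and G.~Xie, ``Pursuit-evasion differential games of players with different speeds in spaces of different dimensions,'' arXiv:2202.13522, 2022.

\bibitem{Zhao}
T.~Zhao, Z.~Ji, and L.~Zhao, ``Three-dimensional active defense of a surface target,'' arXiv:2611.39327, 2026.

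\bibitem{AS}
A.~A. Azamov and B.~T. Samatov, ``The $\Pi$-strategy: Analogies and applications,'' \emph{Contributions to Game Theory and Management}, vol.~4, pp.~33--46, 2011.

\bibitem{Dorothy}
M.~Dorothy, D.~Maity, D.~Shishika, and A.~Von Moll, ``One Apollonius circle is enough for many pursuit-evasion games,'' arXiv:2111.09205, 2021.

\bibitem{IK}
S.~Ivanov and E.~Koshkin, ``Discrete-time optimal pursuit in reach-avoid games,'' arXiv:2612.07371, 2026.

\bibitem{LB}
Y.~Lee and E.~Bakolas, ``Guarding a target set from a single attacker in the Euclidean space,'' arXiv:2109.07075, 2021.

\bibitem{FL}
H.~Fu and H.~H.-T. Liu, ``Justification of the geometric solution of a target defense game with faster defenders and a convex target area using the HJI equation,'' \emph{Automatica}, vol.~149, 110811, 2023.

\bibitem{Yan}
R.~Yan, X.~Duan, Z.~Shi, Y.~Zhong, and F.~Bullo, ``Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games,'' arXiv:1909.11881, 2019.

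\bibitem{Filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.

\end{thebibliography}

\end{document}
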